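\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ev}{\mathbf{E}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Poisson}{\mathrm{Poisson}}

\begin{document}

\title{A Short Proof of Partial Recovery Bounds \\ for the Sparse Stochastic Block Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Scarlett and Cevher bounded the fraction of misclassified nodes in the sparse two-community stochastic block model by the error probability of a Poisson test. We give a short, self-contained proof of their theorem. Where they start from a minimum bisection, we start from a sample of the posterior distribution. Such a sample is nearly balanced automatically, and its error is controlled by one inequality that does not involve the community sizes. The proof works for initial error fractions below $\frac13$, where the original requires $\frac14$. A separate argument extends this range to $\frac12$ and establishes the iterated bound that they conjectured.
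\end{abstract}

\section{Introduction}

In a random graph of bounded average degree, a positive fraction of the nodes are isolated, so every method of community detection mislabels a positive fraction of them. The \emph{partial recovery} problem asks how small this fraction can be made.

For the stochastic block model (SBM) with two symmetric communities, Scarlett and Cevher \cite{SC} gave explicit upper and lower bounds at fixed values of the parameters. The purpose of this paper is to prove their main theorem, the refined upper bound \cite[Thm.~3]{SC}, more simply.

\subsection{The Symmetric Two-Community SBM}

Fix $a>b>0$, let $n>a$, and put $d:=\frac{a+b}{2}$ and $\lambda:=\frac{a-b}{2}$. The label vector $\sigma$ is uniform on $\{\pm1\}^n$. Given $\sigma$, the edge indicators $E_{ij}=E_{ji}$ are independent over unordered pairs of distinct nodes, with
\begin{equation}
 \PP[E_{ij}=1\,|\,\sigma]=\frac{d+\lambda\sigma_i\sigma_j}{n}. \label{eq:model}
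\end{equation}
This is $\frac an$ within a community and $\frac bn$ across. A decoder knows $a$ and $b$, observes $\Ev=(E_{ij})$, and returns $\hat\sigma\in\{\pm1\}^n$. With $\Delta(x,y)$ denoting the fraction of coordinates in which $x$ and $y$ differ, the error up to relabeling is
\begin{equation}
 r(\sigma,\hat\sigma):=\min\{\Delta(\sigma,\hat\sigma),\Delta(\sigma,-\hat\sigma)\}.
\end{equation}
Our decoders are randomized. Fixing the best value of the random seed gives a deterministic decoder whose average error is no larger.

\subsection{Previous Work and Contributions}

Sharp thresholds are known for \emph{correlated recovery} \cite{MNS15,Mas,MNS18}, as predicted in \cite{Dec}, and for \emph{exact recovery} \cite{ABH,MNSc}.

For \emph{partial recovery}, the optimal exponent at large signal-to-noise ratio was found in \cite{ZZ,Gao}. At fixed $a$ and $b$, the optimal error equals that of a reconstruction problem on a random tree, by work of Mossel, Neeman and Sly \cite{MNS16} and Yu and Polyanskiy \cite{YP}. Hopkins \emph{et al.} \cite{HHM} recently attained it by spectrally initialized belief propagation. These results are sharper than those of \cite{SC}, but rest on a correlated recovery algorithm, a coupling with trees, and a uniqueness theorem for a distributional recursion. The only direct proof of the explicit upper bound that we know of is the original one.

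That proof estimates the labels with one node left out, and then labels this node by a vote of its neighbors. We keep this scheme, which comes from Gao \emph{et al.} \cite{Gao} (see also \cite{MNS16}), and we keep the Poisson approximation of the vote. The vote requires a first estimate that is both accurate and \emph{balanced}. In \cite{SC}, balance is enforced by searching over bisections. The true partition is usually not a bisection, and much of the proof deals with this mismatch.

Our observation is that a posterior sample has both properties with no constraint imposed: it is balanced because its marginal law is the prior. The tools involved are known. Decoding by posterior sampling appears in \cite{YAG}, and the interchangeability of a sample with the truth is the Nishimori identity (see \cite{Dec}). The bound of Section~\ref{sec:hp} on the posterior mass at a given distance is essentially that of Kleijn and van Waaij \cite[Prop.~3.1 and proof of Thm.~4.1]{KW}. They derive it through hypothesis tests, and we prove it directly.

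\subsection{Notation}

Logarithms are natural, and $H_2$ is the binary entropy function. For $x,y\in\{\pm1\}^n$, write $\bar x:=\frac1n\sum_i x_i$ and
\[
 \langle x,y\rangle:=\frac1n\sum_i x_iy_i=1-2\Delta(x,y).
\]
Let $s(x,y)$ be $1$ if $\Delta(x,y)\le\frac12$ and $-1$ otherwise, so that $r(x,y)=\Delta(x,s(x,y)y)$. We interpret $\sign(0)$ as an independent fair sign. For a set $S$ of nodes, $\Ev_{-S}$ consists of the $E_{ij}$ with $i,j\notin S$. Constants in $O(\cdot)$ depend only on $a$ and $b$, and $o_P(1)$ denotes a term tending to zero in probability.

The only result that we quote is Le Cam's inequality \cite{LeC}. If $X$ is a sum of independent Bernoulli$(p_i)$ variables, then its total variation distance from a Poisson law satisfies
\begin{equation}
 \mathrm{TV}\big(X,\Poisson(\mu)\big)\le\sum_i p_i^2+\Big|\sum_i p_i-\mu\Big|. \label{eq:lecam}
\end{equation}
The usual statement has $\mu=\sum_i p_i$. The last term bounds the distance between two Poisson laws.

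\section{Main Results}

For $\beta\in[0,\frac12]$, let $Z_{1,\beta}$ and $Z_{2,\beta}$ be independent Poisson variables with respective means
\begin{equation}
 \tfrac a2(1-\beta)+\tfrac b2\beta
 \quad\text{and}\quad
 \tfrac b2(1-\beta)+\tfrac a2\beta, \label{eq:means}
\end{equation}
that is, $\frac12(d\pm\lambda(1-2\beta))$. Define
\begin{equation}
 f(\beta):=\PP[Z_{1,\beta}<Z_{2,\beta}]+\tfrac12\PP[Z_{1,\beta}=Z_{2,\beta}].
\end{equation}
The function $f$ is continuous. It is also nondecreasing, since raising $\beta$ makes $Z_{1,\beta}$ stochastically smaller and $Z_{2,\beta}$ stochastically larger.

Theorems \ref{thm:nec}--\ref{thm:main} below contain the three theorems of \cite{SC}, with the same numbering. The main one is Theorem~\ref{thm:main}, whose entire proof is in Sections \ref{sec:hp} and~\ref{sec:main}.

\subsection{Necessary Condition}

We include the converse for completeness; nothing else depends on it.

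\begin{thm}[Necessary Condition] \label{thm:nec}
For all $a>b>0$, every sequence of decoders satisfies
$\liminf_{n\to\infty}\EE[r(\sigma,\hat\sigma)]\ge f(0)$.
\end{thm}

The proof considers two nodes at a time, in the spirit of \cite{MNS15}. This avoids the global-to-local lemma of \cite{ZZ} used in \cite{SC}.

\subsection{Sufficient Conditions}

Let $\alpha\in(0,\frac12]$ solve
\begin{equation}
 \frac{H_2(\alpha)}{\alpha(1-\alpha)}=D,\qquad D:=\frac{a+b}{2}-\sqrt{ab}, \label{eq:alpha}
\end{equation}
and set $\alpha=\frac12$ if there is no solution. A \emph{posterior sample given $\Ev_{-S}$} is a vector in $\{\pm1\}^n$ drawn, with fresh randomness, from the conditional law of $\sigma$ given $\Ev_{-S}$.

\begin{thm}[High-Probability Sufficient Condition] \label{thm:hp}
Let $S$ be a deterministic set of $o(n)$ nodes, possibly empty, and let $\tau$ be a posterior sample given $\Ev_{-S}$. For each $\epsilon>0$ there is $\psi>0$ such that, for all large $n$,
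\begin{equation}
 \PP[r(\sigma,\tau)>\alpha+\epsilon]\le e^{-\psi n}.
\end{equation}
\end{thm}

One round of voting turns $\alpha$ into $f(\alpha)$.

\begin{thm}[Refined Sufficient Condition] \label{thm:main}
If $a>b>0$ are such that $\alpha<\frac13$, then some sequence of decoders satisfies
\begin{equation}
 \limsup_{n\to\infty}\EE[r(\sigma,\hat\sigma)]\le f(\alpha).
\end{equation}
\end{thm}

The case $\alpha<\frac14$ is \cite[Thm.~3]{SC}.

\subsection{Discussion and the Conjectured Sufficient Condition}

Posterior sampling simplifies the argument of \cite{SC} in three places.

\emph{Accuracy.} The original conditions on the imbalance of the communities and counts the errors in each one separately. It compares cuts by a swapping argument, optimizes a Chernoff bound for a signed sum of four binomials, and expands the result asymptotically. All of this is replaced by \eqref{eq:key} and the fact that flipping $k$ labels affects $k(n-k)$ pairs.

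\emph{Balance.} The original treats the parity of $n$, completes each estimate to a bisection, and solves for the two error counts. Here the estimate is a uniform random vector, so $\EE|\bar\tau|\le n^{-1/2}$.

\emph{Signs.} We align each estimate with one more posterior sample. This sample can be exchanged with the truth, which is what gives $\frac13$ in place of $\frac14$. We also analyze one node at a time, so no union bound over the $n$ estimates is needed.

Scarlett and Cevher \cite[Sec.~II-C]{SC} conjectured that their refinement can be iterated, and raised the question of starting from any error fraction below $\frac12$. An additional argument settles both points.

\begin{thm}[Iterated Sufficient Condition] \label{thm:iter}
Suppose that $\alpha<\frac12$, and set $\alpha_0:=\alpha$ and $\alpha_{t+1}:=f(\alpha_t)$. For each fixed $t$, some sequence of decoders satisfies $r(\sigma,\hat\sigma)\le\alpha_t+o_P(1)$, and hence $\limsup_{n\to\infty}\EE[r(\sigma,\hat\sigma)]\le\alpha_t$.
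\end{thm}

\subsection{Numerical Example}

Take $a=2b$, as in \cite{SC}, so that $D=(\frac34-\frac1{\sqrt2})a$. To one decimal place, the conditions $\alpha<\frac14$, $\alpha<\frac13$ and $\alpha<\frac12$ become $a>69.9$, $a>66.8$ and $a>64.6$. The gain in range is thus modest, and all three values remain far above the correlated recovery threshold $a=12$.

\section{Proofs}

\subsection{Proof of Necessary Condition (Theorem \ref{thm:nec})}

We may take the decoder to be deterministic. We have $1-2r(\sigma,\hat\sigma)=|\langle\sigma,\hat\sigma\rangle|$, and by Cauchy--Schwarz,
\[
 \big(\EE|\langle\sigma,\hat\sigma\rangle|\big)^2
 \le\frac1n+\max_{i\ne j}\big|\EE[\sigma_i\sigma_j\hat\sigma_i\hat\sigma_j]\big|.
\]
It therefore suffices to bound the maximum by $(1-2f(0))^2+o(1)$.

Fix $i\ne j$. Let $\sigma'$ be the other $n-2$ labels, and let $\mathcal F$ consist of $\sigma'$ and all edge indicators except $E_{ij}$. Setting $E_{ij}$ to zero in the decoder's input makes $\hat\sigma$ a function of $\mathcal F$, and changes the expectation by at most $\frac{2a}n$.

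Given $\sigma'$, the label of $i$ together with its edges to the other $n-2$ nodes is an independent copy of the same data for $j$. Both are independent of the edges among those nodes. Hence
\[
 \big|\EE[\sigma_i\sigma_j\hat\sigma_i\hat\sigma_j]\big|-\frac{2a}n
 \le\EE\big|\EE[\sigma_i\sigma_j|\mathcal F]\big|=\EE[M^2],
\]
where $M:=\EE\big[\,|\EE[\sigma_i|\mathcal F]|\;\big|\,\sigma'\big]$.

By Bayes' rule, $M$ is the total variation distance, given $\sigma'$, between the laws of those edges of $i$ under $\sigma_i=1$ and under $\sigma_i=-1$. The numbers $\ell_\pm$ of edges to nodes labeled $\pm1$ form a sufficient statistic. By \eqref{eq:lecam} and the law of large numbers, $M$ converges in probability to the distance between the laws of $(Z_{1,0},Z_{2,0})$ and $(Z_{2,0},Z_{1,0})$. Their likelihood ratio is $(a/b)^{\ell_+-\ell_-}$, so this distance is
\[
 \PP[Z_{1,0}>Z_{2,0}]-\PP[Z_{1,0}<Z_{2,0}]=1-2f(0).
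\]
The law of $M$ is the same for all pairs $i\ne j$, and bounded convergence finishes the proof. \qed

\subsection{Proof of High-Probability Sufficient Condition (Theorem \ref{thm:hp})} \label{sec:hp}

Let $P_x$ be the law of $\Ev_{-S}$ given $\sigma=x$. Since the prior is uniform,
\begin{align}
 \PP[\tau=y\,|\,\sigma=x]
 &=\sum_g\frac{P_x(g)P_y(g)}{\sum_z P_z(g)} \nonumber\\
 &\le\sum_g\sqrt{P_x(g)P_y(g)}, \label{eq:key}
\end{align}
because the denominator is at least $\max\{P_x(g),P_y(g)\}$.

The last sum factorizes over the observed pairs $\{i,j\}$. The factor is $1$ if $x_ix_j=y_iy_j$. Otherwise, by the AM--GM inequality, it is
\[
 \frac{\sqrt{ab}}n+\sqrt{\Big(1-\frac an\Big)\Big(1-\frac bn\Big)}
 \le1-\frac Dn\le e^{-D/n}.
\]
If $x$ and $y$ differ in $k=\theta n$ places, then exactly $k(n-k)$ pairs have $x_ix_j\ne y_iy_j$, and at most $n|S|$ of them are unobserved. For each $x$ there are $\binom nk\le e^{nH_2(\theta)}$ such vectors $y$. Therefore
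\begin{equation}
 \PP[\Delta(\sigma,\tau)=\theta]\le e^{\,n[H_2(\theta)-D\theta(1-\theta)]+D|S|}. \label{eq:shell}
\end{equation}

Since $r\le\frac12$, we may assume that $\alpha+\epsilon<\frac12$. The function
\[
 \frac{H_2(\theta)}{\theta(1-\theta)}=\sum_{m\ge0}\frac{\theta^m+(1-\theta)^m}{m+1}
\]
is strictly convex on $(0,1)$, and equals $D$ at $\alpha$ and at $1-\alpha$. The bracket in \eqref{eq:shell} therefore has a negative maximum on $[\alpha+\epsilon,1-\alpha-\epsilon]$. Summing over the at most $n$ possible values of $\theta$ in this interval proves the theorem. \qed

If a deterministic decoder is wanted in Theorem~\ref{thm:hp}, maximum likelihood will do. It outputs $y$ only if $P_y(g)\ge P_x(g)$, so it obeys the same bound \eqref{eq:key}.

\subsection{Proof of Refined Sufficient Condition (Theorem \ref{thm:main})} \label{sec:main}

Write $v_j(x):=\sign\big(\sum_{i\ne j}E_{ij}x_i\big)$ for the majority label of the neighbors of $j$ under $x$. The decoder is as follows.
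\begin{enumerate}
 \item Draw a posterior sample $\rho$ given $\Ev$.
 \item For each $j$, draw a posterior sample $\tau^{(j)}$ given $\Ev_{-\{j\}}$, and output $\hat\sigma_j:=s(\rho,\tau^{(j)})\,v_j(\tau^{(j)})$.
\end{enumerate}
We first compute the error probability of one vote.

\begin{lem}[Single Vote] \label{lem:vote}
Let $\tau\in\{\pm1\}^n$ be conditionally independent of $(E_{ij})_{i\ne j}$ given $\sigma$. Then
\begin{multline*}
 \PP[s(\sigma,\tau)v_j(\tau)\ne\sigma_j\,|\,\sigma,\tau]\\
 =f(r(\sigma,\tau))+O\big(|\bar\sigma|+|\bar\tau|+\tfrac1n\big).
\end{multline*}
\end{lem}

\begin{proof}
Condition on $(\sigma,\tau)$ and put $y:=s(\sigma,\tau)\tau$. Let $X_\pm$ count the neighbors $i$ of $j$ with $y_i=\pm\sigma_j$. The probability in question is $\PP[X_+<X_-]+\frac12\PP[X_+=X_-]$. The two counts are sums over disjoint sets of independent Bernoulli variables, each with parameter at most $\frac an$. By \eqref{eq:model}, their means are
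\begin{multline*}
 \sum_{i\ne j}\frac{d+\lambda\sigma_i\sigma_j}{n}\cdot\frac{1\pm y_i\sigma_j}{2}\\
 =\frac{d\pm\lambda\langle\sigma,y\rangle}{2}
 +\frac{\sigma_j(\lambda\bar\sigma\pm d\bar y)}{2}+O\Big(\frac1n\Big).
\end{multline*}
As $\langle\sigma,y\rangle=1-2r(\sigma,\tau)$, the first term gives the means \eqref{eq:means} with $\beta=r(\sigma,\tau)$. Now apply \eqref{eq:lecam} to each count.
\end{proof}

Fix $\beta\in(\alpha,\frac13)$ and a node $j$, and write $\tau:=\tau^{(j)}$. Given $\Ev$, the vectors $\sigma$, $\rho$ and $\tau$ are independent, and the first two have the same law. Thus $(\rho,\tau)$ is distributed as $(\sigma,\tau)$. By Theorem~\ref{thm:hp} with $S=\emptyset$ and $S=\{j\}$, the event
\[
 \mathcal G:=\big\{r(\sigma,\rho)\le\beta,\ r(\rho,\tau)\le\beta,\ r(\sigma,\tau)\le\beta\big\}
\]
has probability $1-o(1)$.

Let $u:=s(\rho,\sigma)$ and $u':=s(\rho,\tau)$. On $\mathcal G$, both $u\sigma$ and $u'\tau$ are within distance $\beta$ of $\rho$, so
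\[
 \Delta(u\sigma,u'\tau)\le2\beta<1-\beta\le 1-r(\sigma,\tau).
\]
The left side is either $r(\sigma,\tau)$ or $1-r(\sigma,\tau)$, so it is the former. Hence, on $\mathcal G$, we have $uu'=s(\sigma,\tau)$ and $u\hat\sigma_j=s(\sigma,\tau)v_j(\tau)$.

The sample $\tau$ does not use the edges at $j$, so Lemma~\ref{lem:vote} applies. Averaging a posterior over the data gives the prior, so $\tau$ is uniform on $\{\pm1\}^n$ and $\EE|\bar\tau|=\EE|\bar\sigma|\le n^{-1/2}$. Since $f$ is nondecreasing and at most $1$,
\begin{align*}
 \PP[u\hat\sigma_j\ne\sigma_j]
 &\le\EE\big[f(r(\sigma,\tau))\big]+\PP[\mathcal G^c]+O(n^{-1/2})\\
 &\le f(\beta)+2\,\PP[\mathcal G^c]+O(n^{-1/2}).
\end{align*}
The sign $u$ does not depend on $j$, and by symmetry neither does $\PP[\mathcal G^c]$. Averaging over $j$ gives
\[
 \EE[r(\sigma,\hat\sigma)]\le\EE[\Delta(\sigma,u\hat\sigma)]\le f(\beta)+o(1).
\]
The decoder does not depend on $\beta$, so we may let $n\to\infty$ and then $\beta\downarrow\alpha$. \qed

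\subsection{Proof of Iterated Sufficient Condition (Theorem \ref{thm:iter})}

We make two changes. To obtain concentration, we leave out blocks of nodes, as in \cite{MNSc,LZ}. To align signs, we use held-out nodes, an idea found in \cite{MNS16} and, for cross-validation, in \cite[Sec.~5.3]{HS}.

Call $\beta$ \emph{attainable} if, for every deterministic sequence of sets $S$ of size $o(n)$, some decoder that reads only $\Ev_{-S}$ returns a vector $\tau$ with
\[
 r(\sigma,\tau)\le\beta+o_P(1)\quad\text{and}\quad\bar\tau=o_P(1).
\]
By Theorem~\ref{thm:hp} and the uniformity of a posterior sample, $\alpha$ is attainable. If $\beta<\frac12$, then $f(\beta)<\frac12$, since $(Z_{1,\beta},Z_{2,\beta})$ is more likely to equal $(k,l)$ than $(l,k)$ whenever $k>l$. It thus suffices to show that if $\beta<\frac12$ is attainable, then so is $f(\beta)$.

Fix $S$ and let $m:=\lfloor\sqrt n\rfloor$. Divide the nodes outside $S$ into blocks $B_0,B_1,\dots,B_L$ of size $m$, with fewer than $m$ left over. Let $W$ be the complement of $S\cup B_0$. For $1\le\ell\le L$, let $\tau^\ell$ be an estimate attaining $\beta$ with $S\cup B_0\cup B_\ell$ left out. We use the same decoder for each $\ell$, after renaming the nodes, so all limits below hold at a rate independent of $\ell$. Put $q_\ell:=\langle\sigma,\tau^\ell\rangle$ and $s_\ell:=s(\sigma,\tau^\ell)$.

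The relative signs are read off from the two-edge paths through $B_0$:
\[
 T_\ell:=\frac1m\sum_{h\in B_0}\ \sum_{\substack{i,k\in W\\ i\ne k}}E_{hi}E_{hk}\,\tau^1_i\tau^\ell_k.
\]
Given $(\sigma,\tau^1,\tau^\ell)$, the $m$ inner sums are independent. Each is at most the squared degree of $h$ in absolute value, and so has variance $O(1)$. By \eqref{eq:model}, its mean is
\[
 (d\bar\tau^1+\lambda\sigma_hq_1)(d\bar\tau^\ell+\lambda\sigma_hq_\ell)+o(1).
\]
Chebyshev's inequality gives $T_\ell=\lambda^2q_1q_\ell+o_P(1)$. Both $|q_1|$ and $|q_\ell|$ are at least $1-2\beta-o_P(1)$, so
\begin{equation}
 \PP[\sign(T_\ell)=s_1s_\ell]\to1. \label{eq:signs}
\end{equation}

For $j\in B_\ell$ with $\ell\ge1$, let $w_j$ be the vote $v_j(\tau^\ell)$ restricted to neighbors in $W\setminus B_\ell$, and output $\hat\sigma_j:=\sign(T_\ell)w_j$. Give the remaining $o(n)$ nodes the label $1$. This decoder reads only $\Ev_{-S}$.

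Given $(\sigma,\tau^\ell)$, the votes $w_j$ for $j\in B_\ell$ are independent. The restriction omits $o(n)$ nodes, and so affects a given vote with probability $o(1)$. Put $p_\ell:=f(r(\sigma,\tau^\ell))$, which is at most $f(\beta)+o_P(1)$. Lemma~\ref{lem:vote} and Chebyshev's inequality yield
\begin{gather*}
 \frac1m\,\#\{j\in B_\ell:s_\ell w_j\ne\sigma_j\}=p_\ell+o_P(1),\\
 \frac1m\sum_{j\in B_\ell}s_\ell w_j
 =\frac{1-2p_\ell}{m}\sum_{j\in B_\ell}\sigma_j+o_P(1)=o_P(1).
\end{gather*}
By \eqref{eq:signs}, with probability $1-o(1)$ we have $s_1\hat\sigma_j=s_\ell w_j$ throughout $B_\ell$. So, within each block, the fraction of $j$ with $s_1\hat\sigma_j\ne\sigma_j$ exceeds $f(\beta)$ by at most $o_P(1)$, and the average of $\hat\sigma_j$ is $o_P(1)$. These two remainders are bounded, and hence tend to zero in $L^1$, uniformly in $\ell$. Averaging over the blocks shows that $f(\beta)$ is attainable. \qed

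\begin{thebibliography}{18}

\bibitem{SC}
J.~Scarlett and V.~Cevher, ``Partial recovery bounds for the sparse stochastic block model,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2016, arXiv:1602.00877.

\bibitem{MNS15}
E.~Mossel, J.~Neeman, and A.~Sly, ``Stochastic block models and reconstruction,'' 2012, arXiv:1202.1499.

\bibitem{Mas}
L.~Massouli\'e, ``Community detection thresholds and the weak Ramanujan property,'' in \emph{Proc. ACM Symp. Theory Comput.}, 2014.

\bibitem{MNS18}
E.~Mossel, J.~Neeman, and A.~Sly, ``A proof of the block model threshold conjecture,'' \emph{Combinatorica}, vol.~38, 2018.

\bibitem{Dec}
A.~Decelle, F.~Krzakala, C.~Moore, and L.~Zdeborov\'a, ``Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications,'' \emph{Phys. Rev. E}, vol.~84, no.~6, 2011.

\bibitem{ABH}
E.~Abbe, A.~Bandeira, and G.~Hall, ``Exact recovery in the stochastic block model,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~1, pp.~471--487, 2016.

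\bibitem{MNSc}
E.~Mossel, J.~Neeman, and A.~Sly, ``Consistency thresholds for the planted bisection model,'' 2014, arXiv:1407.1591.

\bibitem{ZZ}
A.~Y. Zhang and H.~H. Zhou, ``Minimax rates of community detection in stochastic block models,'' 2015, arXiv:1507.05313.

\bibitem{Gao}
C.~Gao, Z.~Ma, A.~Y. Zhang, and H.~H. Zhou, ``Achieving optimal misclassification proportion in stochastic block model,'' 2015, arXiv:1505.03772.

\bibitem{MNS16}
E.~Mossel, J.~Neeman, and A.~Sly, ``Belief propagation, robust reconstruction and optimal recovery of block models,'' \emph{Ann. Appl. Probab.}, vol.~26, no.~4, pp.~2211--2256, 2016.

\bibitem{YP}
Q.~Yu and Y.~Polyanskiy, ``Ising model on locally tree-like graphs: Uniqueness of solutions to cavity equations,'' 2022, arXiv:2211.15242.

\bibitem{HHM}
S.~B. Hopkins, Y.~Hua, S.~Mohanty, A.~Rajaraman, and D.~Steurer, ``Optimal robust community detection,'' 2026, arXiv:2611.25157.

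\bibitem{YAG}
M.~H. Yassaee, M.~R. Aref, and A.~Gohari, ``A technique for deriving one-shot achievability results in network information theory,'' 2013, arXiv:1303.0696.

\bibitem{KW}
B.~J.~K. Kleijn and J.~van Waaij, ``Confidence sets in a sparse stochastic block model with two communities of unknown sizes,'' 2021, arXiv:2108.07078.

\bibitem{LeC}
L.~Le Cam, ``An approximation theorem for the Poisson binomial distribution,'' \emph{Pacific J. Math.}, vol.~10, pp.~1181--1197, 1960.

\bibitem{LZ}
J.~Lei and L.~Zhu, ``A generic sample splitting approach for refined community recovery in stochastic block models,'' 2014, arXiv:1411.1469.

\bibitem{HS}
S.~B. Hopkins and D.~Steurer, ``Bayesian estimation from few samples: Community detection and related problems,'' 2017, arXiv:1710.00264.

\end{thebibliography}

\end{document}
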